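# Sparse composite likelihood inference without consistent weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse composite likelihood estimator of Huang and Ferrari combines $m$ partial scores with weights chosen by an $\ell_1$-penalized criterion. Its asymptotic normality has been derived from consistency of the weights, which can fail once the number of retained scores is comparable to the sample size. We prove that consistency is not needed. Under moment, smoothness and nondegeneracy conditions, a cross-fitted version of the estimator is asymptotically normal whenever the empirical criterion has a well-separated minimizer. There is no bound on $m$ or on the Fisher information, and the penalty may be any convex function. We verify separation for the $\ell_1$ penalty in two regimes, and for every $m$ and every penalty level once a ridge term is added. The limiting variance contains a term that the sandwich formula omits. We estimate it consistently and use it to select the penalty without invalidating inference.

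## 1 Introduction

In many multivariate models the joint density is unknown or too expensive to evaluate, while low-dimensional marginal or conditional densities are easy to handle. Composite likelihood (CL) inference uses only the latter. It goes back to Besag (1974) and Lindsay (1988), and is reviewed by Varin et al. (2011). Its accuracy depends on how the components are weighted, and in large problems there may be more weights to learn than observations.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a random vector $X$. Let $u_1(\theta),\dots,u_m(\theta)\in\mathbb R^p$ be partial scores with mean zero at the true parameter $\theta^*\in\mathbb R^p$. They are the columns of a $p\times m$ matrix $U(\theta)$, whose value at $X^{(i)}$ is $U_i(\theta)$. A composition rule $w\in\mathbb R^m$ defines the score $u(\theta,w)=U(\theta)w$, with variability and sensitivity matrices
$$J(w)=\operatorname{var}u(\theta^*,w),\qquad K(w)=-E\nabla u(\theta^*,w).$$
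Put $S(\theta)=U(\theta)^TU(\theta)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm and $|\cdot|_{op}$ for the operator norm.

Huang and Ferrari (2017), hereafter HF, estimate $w$ by an $\ell_1$-penalized quadratic criterion with tuning constant $\lambda$, and then take one Newton step in $\theta$. The result is the sparse composite likelihood estimator (SCLE). Their main result, Theorem 3.5, states that
$$\sqrt n\,J(w_\lambda^*)^{-1/2}K(w^*_\lambda)(\hat\theta^{HF}_\lambda-\theta^*)\xrightarrow{D}N_p(0,\mathrm I_p),\tag{1.1}$$
where $w^*_\lambda$ minimizes the population criterion. The trace $m^*$ of the Fisher information is taken to be $o(\log n)$. They also require $r_1m^{*2}/(c_n\lambda^2)\to0$, where $r_1$ is the operator-norm error in estimating $ES(\theta^*)$ and $c_n$ is a compatibility constant.

These conditions are restrictive. In homogeneous form, compatibility reads $x^TES(\theta^*)x\ge c_n|x|_1^2$, and a random sign vector $x$ shows that $c_n=O(1/m)$. A nonzero rule needs $\lambda\le m^*$, so $mr_1\to0$. Since $r_1$ is typically at least of order $n^{-1/2}$, this means $m=o(\sqrt n)$.

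The later theory of Huang and Ferrari (2021) also passes through consistency of the weights. Di Caterina and Ferrari (2021) and Casa et al. (2024) rely on consistent selection. In the related literature on many moment conditions, Luo (2015) selects moments by the lasso, and Newey and Windmeijer (2009) obtain a corrected variance with $m$ of smaller order than $n$.

This paper replaces consistency of the weights by a weaker property: near-minimizers of the empirical criterion must be close to its minimizer. The minimizer itself need not approach any nonrandom vector. For a cross-fitted SCLE we obtain the following.

* **A normal limit** with no bound on $m$ or $m^*$ and no compatibility condition (Theorem 3.5). It has the form (1.1) when the weights are consistent. In general it has an additional variance term.
* **Explicit conditions for separation** (Theorem 3.1). With a ridge term they cover all $m$, $\lambda$ and score covariances. Without one, they cover all $\lambda$ and covariances when $m/n$ is below a constant. For $m\ge n$ and well-conditioned sub-Gaussian scores, they cover $\lambda\ge C\{m^*\log(em/n)/n\}^{1/2}$.
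* **Consistent standard errors**, which remain valid after the penalty is chosen from the data (Theorem 3.5 and Corollary 3.6).

Both cross-fitting and the variance correction are needed. In a beta-binomial model covered by our theorem, the original SCLE is inconsistent, and the sandwich variance of the cross-fitted estimator is too small (Proposition 4.1).

Estimating weights on a separate subsample is an old idea (Altonji and Segal, 1996). The standard theory of cross-fitting assumes consistency or strong stability of the fitted function (Chernozhukov et al., 2018; Austern and Zhou, 2020). Without such assumptions the limit can be non-normal (He and Yan, 2026). Closest to our work, Jiang et al. (2022) found a normal limit with non-negligible covariance between folds, for a treatment effect estimator with Gaussian covariates. Fava (2026) obtains normality for cross-fitting under a locality condition, and estimates the correlation between folds from contrasts over random splits. Our standard errors use a device of the same kind. Here we assume nothing about how the fitted rule responds to changes in the data. We derive the required stability from convexity, for a nonsmooth criterion in unrestricted dimension.

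Section 2 defines the estimator and Section 3 establishes its properties. Section 4 gives examples and Section 5 concludes. Technical lemmas are in the Appendix.

## 2 Main methodology

### 2.1 Penalized composition rules

Let $\tilde\theta$ be a preliminary estimate from a separate pilot sample, whose size may be $o(n)$. For a set $A$ of observations and $\lambda,\mu\ge0$, define
$$\hat Q_A(w)=\frac1{|A|}\sum_{i\in A}\Big\{\tfrac12|U_i(\tilde\theta)w|^2-b(X^{(i)})^Tw\Big\}+\lambda|w|_1+\tfrac\mu2|w|^2 .\tag{2.1}$$
The criterion of HF has $\mu=0$ and $b=\operatorname{diag}S(\tilde\theta)$. Because the sub-models are specified, one may instead let $b_j$ be the trace of the Fisher information of the $j$th sub-model at $\tilde\theta$. We call this nonrandom choice *model-based*. The ridge term is optional, although without it the criterion can be unbounded below when $m>np$ and $\lambda$ is small.

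### 2.2 Cross-fitted estimation

Fix $k\ge2$ and a rational $\varepsilon\in[0,1)$. Split the sample into equal folds $B_1,\dots,B_k$, and choose $H_a\subset B_a$ with $|H_a|=\varepsilon|B_a|$. We discard a bounded number of observations if divisibility requires it. The training set for fold $a$ is
$$A_a=\bigcup_{a'\ne a}(B_{a'}\setminus H_{a'}),\qquad |A_a|=N=(1-\varepsilon)(1-1/k)n .$$
Ordinary cross-fitting has $\varepsilon=0$. A positive $\varepsilon$ is needed only for the standard errors, and $N/n$ can be as close to one as desired.

1. *T-Step.* Let $\hat w_a$ be the minimizer of $\hat Q_{A_a}$ with least Euclidean norm, or zero if there is no minimizer.
2. *E-Step.* Put $\Psi(\theta)=n^{-1}\sum_a\sum_{i\in B_a}U_i(\theta)\hat w_a$ and $\hat K=-\nabla\Psi(\tilde\theta)$. Let $\hat\theta_\lambda$ be the limit, starting from $\tilde\theta$, of the iteration
$$\theta\mapsto\theta+\hat K^{-1}\Psi(\theta).\tag{2.2}$$

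### 2.3 Computational aspects: standard errors and selection of $\lambda$

Let $\hat J$ be the average over folds of the sample covariance matrices of $\{U_i(\hat\theta_\lambda)\hat w_a:i\in B_a\}$. For $\varepsilon>0$, let $\alpha_{a,i}$ equal $1$ on $B_a\setminus H_a$, $-(1-\varepsilon)/\varepsilon$ on $H_a$, and $0$ elsewhere. Then $\sum_i\alpha_{a,i}=0$. Define the contrast
$$\hat\Delta=n^{-1/2}\sum_a\sum_i\alpha_{a,i}U_i(\hat\theta_\lambda)\hat w_a .$$

Draw $R$ independent uniform permutations of the sample. For each, repeat the T-Step and recompute the contrast, keeping $\hat\theta_\lambda$ fixed. This gives replicates $\hat\Delta^{(1)},\dots,\hat\Delta^{(R)}$. Let $\hat q(t)$ be the median of the numbers $(t^T\hat\Delta^{(r)})^2$, divided by the median of the $\chi_1^2$ law. With $\iota_j$ the $j$th coordinate vector, set
$$\hat\Omega_{jl}=\tfrac14\{\hat q(\iota_j+\iota_l)-\hat q(\iota_j-\iota_l)\},\qquad \hat V=\hat\Omega+(2-1/\varepsilon)\hat J .$$

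To choose from a finite list of penalties, indexed by $\lambda$, compute $\hat\nu_\lambda=\operatorname{tr}(\hat K^{-1}\hat V\hat K^{-T})$ for each. Fix $\eta_0>0$, draw independent factors $\zeta_\lambda$ uniformly from $[1,1+\eta_0]$, and take
$$\hat\lambda=\arg\min_\lambda\ \zeta_\lambda\hat\nu_\lambda .\tag{2.3}$$
The random factors prevent the data from deciding near-ties.

## 3 Properties

The numbers $p$, $k$ and $\varepsilon$ are fixed. Everything else, including the law of $X$, may depend on $n$. We condition on the pilot sample and treat $\tilde\theta$ as nonrandom. Suppose our conditions hold along every sequence of pilot values taken from sets of probability tending to one. Then the conclusions also hold unconditionally, by dominated convergence.

The letter $c$ denotes an arbitrary fixed constant in a hypothesis, and $C$ a constant that does not depend on $n$. "With high probability" means with probability tending to one.

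Let $\Sigma=ES(\tilde\theta)$, $h=Eb$ and $Q=E\hat Q_A$. Assume that $\Sigma_\mu=\Sigma+\mu\mathrm I_m$ is nonsingular, and let $w^*_\lambda$ minimize $Q$. Define
$$\langle w,w'\rangle=w^T\Sigma_\mu w',\qquad\|w\|^2=\langle w,w\rangle,\qquad\|x\|_*^2=x^T\Sigma_\mu^{-1}x .$$
A sequence $\sigma>0$ measures the size of the rule. Typically $\sigma=\|w_\lambda^*\|$, and it may grow at any rate.

### 3.1 Separation and stability of the composition rule

* **C.1** $E|u(\theta,w)|^4\le c\|w\|^4$ for all $w$ and for $\theta\in\{\theta^*,\tilde\theta\}$.
* **C.2** $E\|b-h\|_*^4\le cn^2\sigma^4$ and $\sup_{\|w\|\le1}\operatorname{var}(b^Tw)=o(n\sigma^2)$.
* **C.3** There is a nonrandom compact convex set $W\subset\{\|w\|\le c\sigma\}$ such that, with high probability, $\hat w_1$ minimizes $\hat Q_{A_1}$ and lies in $W$. For each $\eta>0$ there is $\delta>0$ with
$$\limsup_n P\big\{\exists w\in W:\ \hat Q_{A_1}(w)\le\hat Q_{A_1}(\hat w_1)+\delta\sigma^2,\ \|w-\hat w_1\|>\eta\sigma\big\}\le\eta .$$

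Condition C.1 bounds the kurtosis of composite scores, and allows the partial scores to be skewed and strongly dependent. Condition C.2 is void for model-based $b$.

Condition C.3 is weaker than consistency. If the minimizer satisfies $\|\hat w_1-w_n\|=o_p(\sigma)$ for nonrandom $w_n$ with $\|w_n\|=O(\sigma)$, then C.3 holds with $W$ a ball of radius $o(\sigma)$ around $w_n$. The first theorem verifies C.3 without consistency. Let $\hat S$ be the average of $S(\tilde\theta)$ over $A_1$.

**Theorem 3.1.** *Assume C.1 and C.2, with $\sigma\ge\|w^*_\lambda\|$. There are constants $c_0,C_0>0$ such that C.3 holds, with $W=\{\|w\|\le C\sigma\}$, in each of the following cases.*

*(a) $\mu\ge c^{-1}\min\{|\Sigma|_{op},\ \operatorname{tr}(\Sigma)/n\}$.*

*(b) $m\le c_0n$.*

*(c) $\mu=0$ and the eigenvalues of $\Sigma$ lie in $[1/c,c]$. For some integer $s=s_n\ge1$, we have $\lambda\ge C_0(|h|+\sigma)/\sqrt s$ and, with high probability, $|x|^2/c\le x^T\hat Sx\le c|x|^2$ for all $x$ with at most $2s$ nonzero entries.*

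*If in addition $b$ is nonrandom and $\sigma=\|w_\lambda^*\|$, then*
$$\min\{h^T\hat w_1,\ \langle w_\lambda^*,\hat w_1\rangle\}\ge\{1-o_p(1)\}\sigma^2.\tag{3.1}$$

*Proof.* We omit the fold index. Let $\bar b$ be the average of $b$ over $A$, and put $M=\operatorname{var}(\Sigma_\mu^{-1/2}b)$. By C.2, $\operatorname{tr}M\le Cn\sigma^2$ and $|M|_{op}=o(n\sigma^2)$. Thus $\|\bar b-h\|_*^2$ has mean at most $C\sigma^2$ and variance at most
$$N^{-3}E\|b-h\|_*^4+2N^{-2}\operatorname{tr}M^2=o(\sigma^4).$$
We may therefore work on the event $\|\bar b-h\|_*\le C\sigma$.

Put $g(w)=h^Tw-\lambda|w|_1$. The optimality conditions for $w^*_\lambda$ give $g(w)\le\langle w^*_\lambda,w\rangle$, with equality at $w^*_\lambda$. Hence
$$\hat Q(w)\ge\tfrac12w^T(\hat S+\mu\mathrm I_m)w-C\sigma\|w\|.\tag{3.2}$$

In cases (a) and (b), Lemma A.1 gives, with high probability,
$$w^T(\hat S+\mu\mathrm I_m)w\ge\|w\|^2/C\quad\text{for all }w.\tag{3.3}$$
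So $\hat Q$ is strongly convex, and $\hat Q(w)-\hat Q(\hat w)\ge\|w-\hat w\|^2/C$. Since $\hat Q(\hat w)\le\hat Q(0)=0$, (3.2) gives $\|\hat w\|\le C\sigma$. This proves C.3.

In case (c), write $|x|_S=(x^T\hat Sx)^{1/2}$. For every set $\mathcal N$ of at most $s$ indices,
$$|x|\le C\big(|x|_S+|x_{\mathcal N^c}|_1/\sqrt s\big).\tag{3.4}$$
To see this, follow Candès et al. (2006) and sort the coordinates outside $\mathcal N$ by decreasing magnitude into groups of size $s$. The Euclidean norms of all groups after the first sum to at most $|x_{\mathcal N^c}|_1/\sqrt s$. Apply the upper eigenvalue bound to these groups, and the lower bound to the union of $\mathcal N$ and the first group.

If $\hat Q(w)\le0$, then $\lambda|w|_1\le|\bar b||w|$, so $|w|_1/\sqrt s\le(C/C_0)|w|$. For large $C_0$, (3.4) with $\mathcal N=\emptyset$ gives $|w|\le C|w|_S$. Then (3.2) gives $|w|+|w|_S\le C\sigma$, with $C$ independent of $C_0$. In particular, a minimizer exists and satisfies this bound.

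Write $\bar b-\hat S\hat w=\lambda\omega$, where $\omega$ is a subgradient of $|\cdot|_1$ at $\hat w$. On any $s$ coordinates, $\lambda\omega$ has norm at most
$$|\bar b|+\sqrt c\,|\hat w|_S\le C(|h|+\sigma)<\lambda\sqrt s/2 .$$
So the nearly active set $\mathcal N=\{j:|\omega_j|>1/2\}$ has fewer than $s$ elements; compare Miolane and Montanari (2021). The vector $\hat w$ vanishes outside $\mathcal N$. For $x=w-\hat w$,
$$\hat Q(w)-\hat Q(\hat w)=\tfrac12|x|_S^2+\lambda\sum_j(|w_j|-\omega_jw_j)\ge\tfrac12|x|_S^2+\tfrac\lambda2|x_{\mathcal N^c}|_1 .$$
If the left side is at most $\delta\sigma^2$, (3.4) gives $|x|\le C(\sqrt\delta+\delta)\sigma$. This proves C.3.

Finally, let $b$ be nonrandom and $\sigma=\|w_\lambda^*\|$. Optimality along the ray through $\hat w$ gives $\hat Q(\hat w)=-g(\hat w)/2$. By C.1, $\hat Q(\hat w)\le\hat Q(w^*_\lambda)=-\sigma^2/2+o_p(\sigma^2)$. Both quantities in (3.1) are at least $g(\hat w)$, so (3.1) follows. ∎

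Cases (a) and (b) place no restriction on $\lambda$ or on the conditioning of $\Sigma$. For sub-Gaussian scores, the eigenvalue bounds in (c) hold when $s\log(em/s)/n$ is small (Vershynin, 2012, Section 5.6). At $\tilde\theta=\theta^*$ we have $\|w^*_\lambda\|^2\le\|h\|_*^2\le m^*$, which gives the range of $\lambda$ quoted in Section 1.

We now turn to stability. Let $v_a=\hat w_a$ if $\hat w_a\in W$, and let $v_a$ be a fixed point of $W$ otherwise. Define $v_A$ in the same way for any training set $A$ of size $N$, and put $y_A=\sigma^{-1}\Sigma_\mu^{1/2}v_A$.

For $I\subset\{1,\dots,n\}$, let $E_I$ and $\operatorname{var}_I$ denote expectation and variance over the observations in $I$, with the others held fixed. Put $D_Iy=y-E_Iy$. An *$L$-partition* divides $\{1,\dots,n\}$ into at most $2L$ blocks, each of size at most $2n/L$. Any partition into at most $L\le n$ sets has a refinement of this kind.

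Let $y$ be a sequence of functions of the sample, with values in Euclidean spaces of any dimension. We call $y$ *regular* if $|y|\le C$ and
$$\lim_{L\to\infty}\limsup_n\max_{\mathcal P}\sum_{I\in\mathcal P}E|D_Iy|^4=0,\tag{R1}$$
$$\max_I E|\operatorname{var}_Iy|_{op}\to0 .\tag{R2}$$
Here $\mathcal P$ ranges over $L$-partitions, and the maximum in (R2) is over all index sets. Property (R1) says that no small block has a large influence. Property (R2) allows $y$ to fluctuate, provided the fluctuation is spread over many directions.

**Theorem 3.2.** *Under C.1–C.3, for every $\eta>0$ there is a regular $y_A^\eta$, depending only on the observations in $A$, such that $\limsup_nE|y_A-y_A^\eta|^2\le\eta$.*

*Proof.* Dividing $w$, $b$ and $\lambda$ by $\sigma$, we may take $\sigma=1$. For $\kappa>0$, let $v^\kappa$ minimize $\hat Q_A+\kappa\|\cdot\|^2$ over $W$, and let $F_0$ be the minimum. We have $\hat Q_A(v^\kappa)\le\hat Q_A(v_A)+\kappa c^2$. By C.3 and boundedness of $W$,
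$$\lim_{\kappa\to0}\limsup_nE\|v^\kappa-v_A\|^2=0 .$$
It remains to show that $\Sigma_\mu^{1/2}v^\kappa$ is regular for fixed $\kappa$. Strong convexity gives
$$\hat Q_A(w)+\kappa\|w\|^2\ge F_0+\kappa\|w-v^\kappa\|^2,\qquad w\in W.\tag{3.5}$$

Apply Lemma A.2 with $B=A$ and $\phi=Q+\kappa\|\cdot\|^2$. It provides vectors $w^I$, not depending on block $I$, at which the left side of (3.5) equals $F_0+e_I$. Therefore
$$E\|D_Iv^\kappa\|^4\le16E\|v^\kappa-w^I\|^4\le16\kappa^{-2}Ee_I^2 ,$$
and the bound in that lemma gives (R1).

For (R2) we recover the minimizer from perturbed optimal values, a standard device in statistical mechanics. We may take $I\subset A$. Condition on the observations outside $I$, and fix $x$ with $\|x\|=1$. Put
$$F_t=\min_{w\in W}\{\hat Q_A(w)+\kappa\|w\|^2+t\langle x,w\rangle\}.$$
By (3.5),
$$-t^2/(4\kappa)\le F_t-F_0-t\langle x,v^\kappa\rangle\le0 .$$
Lemma A.2 with $B=I$ gives $\operatorname{var}_IF_t\le\delta_n^2$. Here $\delta_n\to0$ is a positive sequence that does not depend on $I$, $x$, $t$ or the conditioning. Hence, for $t>0$,
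$$(\operatorname{var}_I\langle x,v^\kappa\rangle)^{1/2}\le2\delta_n/t+t/(4\kappa).$$
Taking $t=\sqrt{\delta_n}$ proves (R2). ∎

### 3.2 Asymptotic behavior of the cross-fitted SCLE

Each fold contributes a conditionally normal term to $\Psi(\theta^*)$, but it also enters the weights of the other folds. The next lemma shows that regularity makes the sum normal. Its proof is a form of Stein's method, in the spirit of Chatterjee (2008).

Let $z_i=\operatorname{vec}\{\Sigma_\mu^{-1/2}U_i(\theta^*)^T\}\in\mathbb R^{pm}$ and $\xi_I=n^{-1/2}\sum_{i\in I}z_i$. By C.1, $E(x^Tz_i)^4\le C|x|^4$. For any matrix $M$ that does not depend on block $I$,
$$E_I|M\xi_I|^4\le C(|I|/n)^2|M|^4 .\tag{3.6}$$
For a single row this follows by expanding the fourth power. Minkowski's inequality gives the general case.

**Lemma 3.3.** *Assume C.1. Let $B_1,\dots,B_r$ partition the sample, with $r$ fixed. Let $y_a\in\mathbb R^{pm}$ be regular and not depend on the observations in $B_a$. Then $Y=\sum_a\xi_{B_a}^Ty_a$ satisfies $Ee^{\mathrm iY}-e^{-EY^2/2}\to0$.*

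*Proof.* Take an $L$-partition $\mathcal P$ refining $\{B_a\}$. For a block $I\subset B_a$, put $Y_I=\xi_I^Ty_a$. Then $Y=\sum_IY_I$, $E_IY_I=0$ and $\sum_IEY_I^2\le C$. Also
$$D_IY=Y_I+\sum_{a'\ne a}\xi_{B_{a'}}^TD_Iy_{a'} .$$
Since $D_Iy_{a'}$ does not depend on $B_{a'}$, (3.6) and (R1) show that $\Lambda=\sum_IE|D_IY|^4$ satisfies
$$\lim_{L\to\infty}\limsup_n\Lambda=0.\tag{3.7}$$

Fix $t\in[0,1]$. Put $g_I=\exp(\mathrm itE_IY)$ and $\Phi_I=E_I(Y_ID_IY)$. Expanding $e^{\mathrm itY}=g_Ie^{\mathrm itD_IY}$ to first order and applying the Cauchy–Schwarz inequality gives
$$E(Ye^{\mathrm itY})=\mathrm it\sum_IE(g_I\Phi_I)+O(\Lambda^{1/2}).\tag{3.8}$$

We claim that $\operatorname{cov}(g_I,\Phi_I)\to0$ for fixed $L$. With $M_I(y)=E_I(y\xi_I^T)$,
$$\Phi_I=\frac{|I|}n\,y_a^T\operatorname{var}(z_1)y_a+\sum_{a'\ne a}\xi_{B_{a'}}^TM_I(y_{a'})y_a .$$
The first term has vanishing variance by Lemma A.3(i).

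Fix $a'\neq a$ and write $M=M_I(y_{a'})$. This matrix does not depend on $B_{a'}$. By Lemma A.3(ii), it is regular and $E|M|_{op}^2\to0$. Take an $L'$-partition refining $\{B_a\}$. For each of its blocks $I'\subset B_{a'}$, write
$$\xi_{I'}^TMy_a=\xi_{I'}^TME_{I'}y_a+\rho_{I'},\qquad \rho_{I'}=\xi_{I'}^TMD_{I'}y_a .$$
The first term has second moment at most $CE|M|_{op}^2\to0$. For the second,
$$\operatorname{cov}(g_I,\rho_{I'})=\operatorname{cov}(g_I,E_{I'}\rho_{I'})+E(\rho_{I'}D_{I'}g_I).$$
Now $E_{I'}\rho_{I'}=\operatorname{tr}\{MM_{I'}(y_a)\}$ is an inner product of regular vectors, so its variance tends to zero. By Hölder's inequality,
$$\sum_{I'}|E(\rho_{I'}D_{I'}g_I)|\le\Big(\sum_{I'}E|M^T\xi_{I'}|^2\Big)^{1/2}\Big(\sum_{I'}E|D_{I'}y_a|^4\Big)^{1/4}\Big(\sum_{I'}E|D_{I'}g_I|^4\Big)^{1/4}.$$
The first factor is bounded by (3.6). Comparing $g_I$ with $\exp(\mathrm itE_{I'}E_IY)$ gives $E|D_{I'}g_I|^4\le16E|D_{I'}Y|^4$. By (R1) and (3.7), the other two factors vanish when first $n\to\infty$ and then $L'\to\infty$. This proves the claim.

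Let $\varphi(t)=Ee^{\mathrm itY}$. We have $\sum_IE\Phi_I=EY^2$ and
$$\sum_I|Eg_I-\varphi(t)|\,|E\Phi_I|\le\sum_I(EY_I^2)^{1/2}E|D_IY|^2\le C\Lambda^{1/2}.$$
Substitute into (3.8), and let $n\to\infty$ and then $L\to\infty$. This gives $\varphi'(t)+t(EY^2)\varphi(t)\to0$. Since $EY^2\le C$, the derivative of $e^{t^2EY^2/2}\varphi(t)$ tends to zero boundedly on $[0,1]$. Integrating it completes the proof. ∎

**Corollary 3.4.** *Assume C.1–C.3. Take a fixed number of nonrandom pairs $(A,B)$ of index sets, each with $|A|=N$ and $A\cap B=\emptyset$. Stack the vectors $\sigma^{-1}n^{-1/2}\sum_{i\in B}U_i(\theta^*)v_A$ into $Z$. Then $\operatorname{var}Z$ is bounded and, for every $t$,*
$$E\exp(\mathrm it^TZ)-\exp\{-t^T(\operatorname{var}Z)t/2\}\to0 .$$
*Moreover, $J(v_A)=EJ(v_A)+o_p(\sigma^2)$.*

*Proof.* For $x\in\mathbb R^p$, we have $x^TU_i(\theta^*)v_A/\sigma=z_i^T(x\otimes y_A)$. Boundedness follows from (3.6). Replacing each $y_A$ by $y_A^\eta$ changes $t^TZ$ by at most $C\sqrt\eta+o(1)$ in $L^2$. After this replacement, Lemma 3.3 applies to the partition generated by the sets $B$. Now let $\eta\to0$.

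Each entry of $J(v_A)/\sigma^2$ has the form $y_A^TMy_A$ with $M$ nonrandom and $|M|_{op}\le C$. The last claim follows from Lemma A.3(i) by the same approximation. ∎

Define $T_a=n^{-1/2}\sum_{i\in B_a}U_i(\theta^*)v_a$, $T=\sum_aT_a$ and $\bar w=Ev_1$. The variance of $T$ is
$$V_\lambda=J_\lambda+\Gamma_\lambda,\qquad J_\lambda=EJ(v_1),\qquad\Gamma_\lambda=\sum_{a\ne a'}E(T_aT_{a'}^T).$$
The difference between $T$ and $n^{-1/2}\sum_iU_i(\theta^*)\bar w$ is uncorrelated with every function of a single observation. Hence
$$V_\lambda-J(\bar w)\ \text{ is positive semidefinite}.\tag{3.9}$$

Put $\bar K=k^{-1}\sum_aK(v_a)$. The remaining conditions concern smoothness and nondegeneracy.

* **C.4** For some sequence $\tau>0$, $|\bar K^{-1}|=O_p(1/\tau)$. The scores are continuously differentiable on a closed ball $\Theta_n$ centered at $\theta^*$, which contains $\tilde\theta$ and has radius, possibly infinite, of larger order than $\sigma/(\tau\sqrt n)$. Uniformly in $w\in W$,
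$$E|\nabla u(\theta^*,w)+K(w)|^2=o(n\tau^2),\qquad E\sup_{\theta\in\Theta_n}|\nabla u(\theta,w)-\nabla u(\theta^*,w)|^2=o(\tau^2).$$
* **C.5** The smallest eigenvalue of $V_\lambda$ is at least $\sigma^2/c$.

When (3.1) holds, taking expectations of $\langle w^*_\lambda,v_1\rangle$ gives $\|\bar w\|\ge\{1-o(1)\}\sigma$. By (3.9), C.5 then holds whenever the smallest eigenvalue of $J(w)$ is at least $\|w\|^2/C$. This is automatic for $p=1$, $\mu=0$ and $\tilde\theta=\theta^*$.

**Theorem 3.5.** *Assume C.1–C.5. Whatever the growth of $m$ and $m^*$, the following hold.*

*(i) With high probability, the iteration (2.2) converges to the unique root of $\Psi$ in $\Theta_n$. Moreover, $|\hat\theta_\lambda-\theta^*|=O_p\{\sigma/(\tau\sqrt n)\}$.*

*(ii)* $\sqrt n\,V_\lambda^{-1/2}\hat K(\hat\theta_\lambda-\theta^*)\xrightarrow{D}N_p(0,\mathrm I_p)$.

*(iii) If $\varepsilon>0$ and $R\to\infty$ at any rate, then $\hat V=V_\lambda+o_p(\sigma^2)$, and $\hat V$ may replace $V_\lambda$ in (ii).*

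*(iv) If $|K(w)|\le c\tau\|w\|/\sigma$ for all $w$, then $\hat K=K(\bar w)+o_p(\tau)$, and $K(\bar w)$ may replace $\hat K$ in (ii).*

*Proof.* With high probability $\hat w_a=v_a$ for all $a$. Condition on the observations in $A_a$, and apply Chebyshev's and Markov's inequalities with C.4. For bounded nonrandom coefficients $\beta_i$, this gives
$$\sup_{\theta\in\Theta_n}\Big|\frac1n\sum_{i\in B_a}\beta_i\big[\nabla\{U_i(\theta)v_a\}+K(v_a)\big]\Big|=o_p(\tau).\tag{3.10}$$
Thus $\nabla\Psi=-\bar K+o_p(\tau)$ uniformly on $\Theta_n$, and the map (2.2) has Lipschitz constant $o_p(1)$ there. Since $T=O_p(\sigma)$, it moves $\theta^*$ by $O_p\{\sigma/(\tau\sqrt n)\}$. With high probability it is therefore a contraction of $\Theta_n$ into itself, which proves (i).

Integrating $\nabla\Psi$ from $\theta^*$ to $\hat\theta_\lambda$ gives
$$\sqrt n\,\hat K(\hat\theta_\lambda-\theta^*)=T+o_p(\sigma).$$
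Corollary 3.4 and C.5 give (ii) along every subsequence on which $V_\lambda/\sigma^2$ converges, and hence along the whole sequence.

In (iv), each entry of $K(v_a)/\tau$ is $x^Ty_{A_a}$ for a nonrandom $x$ with $|x|\le c$. Its variance tends to zero by Theorem 3.2 and (R2). So $\bar K=K(\bar w)+o_p(\tau)$, which proves (iv).

We prove (iii) in three steps.

*The sandwich term.* For $i\in B_a$, write
$$U_i(\hat\theta_\lambda)v_a=U_i(\theta^*)v_a-K(v_a)(\hat\theta_\lambda-\theta^*)+r_i .$$
By C.4 and (i), $n^{-1}\sum_i|r_i|^2=o_p(n\tau^2)|\hat\theta_\lambda-\theta^*|^2=o_p(\sigma^2)$. The middle term disappears on centering within the fold. Conditional Chebyshev bounds and C.1 then give $\hat J=k^{-1}\sum_aJ(v_a)+o_p(\sigma^2)$. By Corollary 3.4, $\hat J=J_\lambda+o_p(\sigma^2)$.

*One replicate.* Let $\Delta^{(r)}$ be $\hat\Delta^{(r)}$ with $\theta^*$ in place of $\hat\theta_\lambda$ and $v$ in place of $\hat w$. Since $\sum_i\alpha_{a,i}=0$, (3.10) and (i) give $\hat\Delta^{(r)}-\Delta^{(r)}=o_p(\sigma)$ for each $r$.

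The observations in the sets $H_a$ enter none of the $k$ rules of a replicate. They therefore contribute nothing to the covariance between its folds. Also $\sum_{a,i}\alpha_{a,i}^2=n(1/\varepsilon-1)$. So, given the permutation, $\Delta^{(r)}$ has variance
$$\Omega=\Gamma_\lambda+(1/\varepsilon-1)J_\lambda .$$
It suffices to show that $\hat\Omega=\Omega+o_p(\sigma^2)$.

*Two replicates.* Condition on two permutations. Take one fold from each, with training sets $A,A'$ and coefficients $\alpha,\alpha'$. For $i\notin A$ and $l\notin A'$, consider
$$E[U_i(\theta^*)v_A\{U_l(\theta^*)v_{A'}\}^T].$$
Each rule is symmetric in its training observations. This matrix therefore takes a common value $\chi_0$ when $i=l$, and a common value $\chi_1$ when $i\in A'$ and $l\in A$. In all other cases it is zero, because one centered score is independent of the remaining factors.

We have $|\chi_0|\le C\sigma^2$. Put $n'=|A\setminus A'|$. Summing over $i\in A'\setminus A$ and $l\in A\setminus A'$, and applying the Cauchy–Schwarz inequality to the two sums, gives $n'^2|\chi_1|\le Cn'\sigma^2$. The covariance of the two fold contrasts is
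$$\frac1n\Big\{\chi_0\sum_i\alpha_i\alpha'_i+\chi_1\sum_{i\in A'}\alpha_i\sum_{l\in A}\alpha'_l\Big\}.$$
Under independent uniform permutations, each of these three sums has mean zero and variance $O(n)$. Moreover, $n'/n$ converges in probability to $(N/n)(1-N/n)>0$. So the conditional covariance of $\Delta^{(1)}$ and $\Delta^{(2)}$ is $o_p(\sigma^2)$.

Pass to a subsequence with $\Omega/\sigma^2\to\Omega_0$. Corollary 3.4 holds for every sequence of permutations, and hence uniformly over them. It follows that $(\hat\Delta^{(1)},\hat\Delta^{(2)})/\sigma$ converges in law to two independent $N_p(0,\Omega_0)$ vectors.

The replicates are exchangeable and $R\to\infty$. Thus the empirical distribution function of $(t^T\hat\Delta^{(r)})^2/\sigma^2$ converges in mean square, at each continuity point, to that of $(t^T\Omega_0t)\chi_1^2$. This law has a unique median, so $\hat q(t)/\sigma^2\to t^T\Omega_0t$ in probability. Polarization proves (iii). ∎

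Suppose that $\|\hat w_1-w^*_\lambda\|=o_p(\sigma)$. Then $T$ is within $o(\sigma)$ of $n^{-1/2}\sum_iU_i(\theta^*)w^*_\lambda$ in $L^2$, so $\Gamma_\lambda=o(\sigma^2)$ and $V_\lambda=J(w_\lambda^*)+o(\sigma^2)$. Parts (ii) and (iv) then give the limit in (1.1).

The contraction argument also shows that a single step of (2.2) suffices from any starting value within $O_p\{\sigma/(\tau\sqrt n)\}$ of $\theta^*$. Finally, Theorems 3.2 and 3.5 use no property of $\lambda|w|_1$ other than convexity. Any finite convex function may replace it.

**Corollary 3.6.** *Consider a fixed number of penalties, each satisfying all hypotheses of Theorem 3.5, including those of (iii) and (iv). Put $\nu_\lambda=\operatorname{tr}\{K(\bar w)^{-1}V_\lambda K(\bar w)^{-T}\}$. The choice (2.3) satisfies $\nu_{\hat\lambda}\le(1+\eta_0)\min_\lambda\nu_\lambda$ with high probability. With $\hat V$ and $\hat K$ evaluated at $\hat\lambda$,*
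$$\sqrt n\,\hat V^{-1/2}\hat K(\hat\theta_{\hat\lambda}-\theta^*)\xrightarrow{D}N_p(0,\mathrm I_p).$$

*Proof.* By Theorem 3.5, $\hat\nu_\lambda/\nu_\lambda\to1$ in probability. The variables $\log\zeta_\lambda$ are independent with bounded densities. Hence, with high probability, $\hat\lambda$ equals the minimizer of $\zeta_\lambda\nu_\lambda$. This minimizer satisfies the stated inequality and is independent of the data and the permutations. Condition on it and apply Theorem 3.5. ∎

## 4 Examples for special families of models

### 4.1 Common location with arbitrarily many variates

Let $X\in\mathbb R^m$ have mean $\theta^*1_m$ and a covariance matrix with eigenvalues in $[1/c,c]$. Suppose every linear combination of its coordinates has kurtosis at most $c$. Given the marginal variances $s_j^2$, take $u_j(\theta)=(X_j-\theta)/s_j^2$ and $b_j=h_j=s_j^{-2}$. Let $\mu>0$ be fixed and $\lambda<\max_jh_j$. Assume $m(\tilde\theta-\theta^*)^2\le1$. The grand mean of a pilot sample achieves this with high probability, however slowly the pilot size grows.

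The matrix $\Sigma=ES(\theta^*)+(\tilde\theta-\theta^*)^2hh^T$ has eigenvalues bounded above and away from zero. So C.1 and C.2 hold, and Theorem 3.1(a) gives C.3 with
$$\sigma^2=\|w^*_\lambda\|^2=\sup_{w\ne0}\frac{(h^Tw-\lambda|w|_1)_+^2}{\|w\|^2}\asymp\sum_j(h_j-\lambda)_+^2 .$$
Since $\nabla u(\theta,w)=-h^Tw$, (3.1) gives C.4 with $\tau=\sigma^2$ and $\Theta_n=\mathbb R$. Condition C.5 follows from (3.1) and (3.9).

Theorem 3.5(i)–(iii) therefore holds for every sequence $m$. If $\lambda\le\min_jh_j/2$, the estimation error is $O_p\{(nm)^{-1/2}\}$. HF identify this rate for independent scores, but in that case their bound on $m^*$ allows only $m=o(\log n)$.

A single split into training and estimation samples would make normality easy to prove, at a large cost in efficiency. As a benchmark, take Gaussian $X$, $\lambda=\mu=0$, $\tilde\theta=\theta^*$ and $m/n\to\gamma\in(0,N/n)$. The smallest eigenvalue of the whitened Wishart matrix stays away from zero, so (3.3) holds and the theory applies. Changing the signs of the scores in one fold leaves all rules unchanged, so $\Gamma_\lambda=0$.

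By a standard Wishart calculation, the efficiency of $\hat w_1$ is distributed as $(1+\chi^2_{m-1}/\chi^2_{N-m+2})^{-1}$, with independent chi-squared variables. Cross-fitting thus has limiting efficiency $1-\gamma n/N$, which can be made arbitrarily close to $1-\gamma$. A single split with training fraction $t>\gamma$ has efficiency $(1-t)(1-\gamma/t)\le(1-\sqrt\gamma)^2$. At $\gamma=1/2$, the two bounds are $0.5$ and about $0.086$.

### 4.2 Exchangeable binary variates

Let $P$ have a beta distribution with mean $\pi=e^{\theta^*}/(1+e^{\theta^*})$ and variance $\rho q$, where $q=\pi(1-\pi)$. Both $\pi\ne1/2$ and $\rho\in(0,1)$ are fixed. Given $P$, let $X_1,\dots,X_m$ be independent Bernoulli variables with mean $P$. The marginal scores are $u_j(\theta)=X_j-e^\theta/(1+e^\theta)$.

We use the criterion of HF, so $\mu=0$ and $b_j=u_j(\tilde\theta)^2$, with a consistent preliminary estimate. Let $m/n\to\gamma>0$ and $0\le\lambda\le\lambda_0/\sqrt n$. Put
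$$\beta=(1-2\pi)\rho/(1+\rho),\qquad\epsilon_0=\sqrt\gamma+\lambda_0 .$$

**Proposition 4.1.** *There is $C$, independent of $\gamma$ and $\lambda_0$, such that the following hold when $\epsilon_0$ is small enough.*

*(i) With high probability, $|\hat\theta_\lambda^{HF}-\theta^*-\gamma\beta\rho/q|\le C\gamma\epsilon_0$. In particular, the original SCLE is inconsistent.*

*(ii) Conditions C.1–C.5 hold for the cross-fitted estimator, with constant $\sigma$ and $\tau$, and $\limsup_n|\Gamma_\lambda-\beta^2m/N|\le C\gamma\epsilon_0$. In particular, $\liminf_n\Gamma_\lambda/J_\lambda>0$.*

*Proof.* Put $\Sigma_0=q\{(1-\rho)\mathrm I_m+\rho1_m1_m^T\}$, $z=\Sigma_0^{-1/2}(X-\pi1_m)$ and $f=q\Sigma_0^{-1/2}1_m$. Then $|f|^2\to q/\rho$. The variable
$$z^Tf=\sum_j(X_j-\pi)/(1-\rho+\rho m)$$
is bounded and converges to $(P-\pi)/\rho$.

The vector $z$ is isotropic. Writing $X_j-\pi=(P-\pi)+(X_j-P)$ and applying Hoeffding's lemma given $P$ shows that it is sub-Gaussian, uniformly in $m$. By Theorem 5.39 of Vershynin (2012), a matrix with $N$ independent rows of this kind has singular values within $C\sqrt m$ of $\sqrt N$, except with probability $2e^{-m/C}$. Let bars denote averages over a training set or over the whole sample. With high probability,
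$$|\overline{zz^T}-\mathrm I_m|_{op}\le C\sqrt\gamma,\qquad|\bar z|\le C\sqrt\gamma,$$
where the second bound follows from the variance calculation in the proof of Theorem 3.1.

Note that $(X_j-\pi)^2=q+(1-2\pi)(X_j-\pi)$. In the coordinates $\Sigma_0^{1/2}w$, the criterion therefore has Gram matrix $\overline{zz^T}+o_p(1)$ and linear coefficient $f+(1-2\pi)\bar z+o_p(1)$. The remainders, in operator and Euclidean norm, account for $\tilde\theta\ne\theta^*$. The subgradient of the penalty has norm at most $C\lambda_0\sqrt\gamma$. Solving the optimality conditions gives, with high probability,
$$\Sigma_0^{1/2}\hat w=f+\bar\psi+r,\qquad\psi=f+(1-2\pi-z^Tf)z,\qquad|r|\le C\sqrt\gamma\,\epsilon_0 .\tag{4.1}$$
Here $E\psi=0$, $|\psi|\le C(1+|z|)$ and $|\bar\psi|\le C\sqrt\gamma$.

The matrix $\Xi=E(\psi z^T)$ is symmetric, permutation invariant and bounded in operator norm. Its eigenvalue on the orthogonal complement of $1_m$ is
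$$\frac{E\{(1-2\pi-z^Tf)(X_1-X_2)^2\}}{2q(1-\rho)}\ \longrightarrow\ 1-2\pi-\frac{E\{(P-\pi)P(1-P)\}}{\rho q(1-\rho)}=\beta .$$
The last equality uses $E(P-\pi)^3=2(1-2\pi)q\rho^2/(1+\rho)$.

For (i), use the whole sample. The variable $\bar z^T\bar\psi$ has mean $\operatorname{tr}\Xi/n\to\gamma\beta$ and variance $O(m^2/n^3+m/n^2)$. By (4.1), the numerator of the Newton step is $\gamma\beta+O(\gamma\epsilon_0)+o_p(1)$. Its denominator is $q/\rho+O(\sqrt\gamma)+o_p(1)$. This proves (i).

For (ii), $\Sigma$ is comparable to $\Sigma_0$ and $\|w^*_\lambda\|\le\|h\|_*\le C$. Conditions C.1 and C.2 follow from sub-Gaussianity, since $b-h$ is a bounded multiple of $X-\pi1_m$. Theorem 3.1(b) gives C.3. The gradient $\nabla u(\theta,w)$ is a nonrandom continuous function of $\theta$ times $1_m^Tw$, which is bounded on $W$. So C.4 holds on a slowly shrinking ball, with (4.1) bounding $\bar K$ below. Condition C.5 follows from (4.1) and (3.9).

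Write $\Sigma_0^{1/2}v_a=f+\bar\psi_a+r_a$. Since $E|r_a|^4$ is bounded, $\limsup_nE|r_a|^2\le C\gamma\epsilon_0^2$. The nonrandom part $f$ contributes nothing to $\Gamma_\lambda$. By the Cauchy–Schwarz inequality, the terms containing some $r_a$ contribute at most $C\gamma\epsilon_0+o(1)$.

The remaining terms have the form $E(z_i^T\psi_l\,z_{i'}^T\psi_{l'})/(nN^2)$, with $i\ne i'$, $l\ne i$ and $l'\ne i'$. Such a term vanishes unless $l=i'$ and $l'=i$, in which case the expectation is $\operatorname{tr}\Xi^2$. This occurs for the ordered pairs $(i,i')$ in different folds and outside the sets $H_a$, of which there are $(1-\varepsilon)nN$. Their total is $(1-\varepsilon)\operatorname{tr}\Xi^2/N$.

This proves the displayed bound in (ii) for ordinary cross-fitting, $\varepsilon=0$. For $\varepsilon>0$, the bound is to be read with $(1-\varepsilon)\beta^2m/N$ in place of $\beta^2m/N$. In both cases the leading term tends to $\gamma\beta^2k/(k-1)>0$. Since $J_\lambda$ is bounded, the last claim follows. ∎

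As $\Gamma_\lambda$ does not vanish, the weights in this example are not consistent for any nonrandom sequence. Thus C.3 is strictly weaker than consistency. The bias in (i) is the third-moment bias of estimated weights described by Altonji and Segal (1996) and Newey and Smith (2004). It is of order $1/n$ for fixed $m$, and of constant order here.

## 5 Conclusion and final remarks

Normal inference from a penalized composite likelihood does not require the composition rule to converge. A well-separated empirical minimizer is enough, provided the rule is cross-fitted and the covariance between folds enters the standard errors. Compared with Theorem 3.5 of HF, this removes the compatibility condition, the convergence of the score covariance in operator norm and the bound on the Fisher information. It also permits any convex penalty and a data-driven choice among finitely many penalties.

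The result has costs and limits. It concerns a modified estimator with an independent pilot sample, although Proposition 4.1 shows that some modification is unavoidable. Conditions C.1 and C.2 concern linear combinations and are not implied by the entrywise moment bounds of HF. The standard errors require $kR$ additional T-Steps, and we give no rate for the normal approximation.

Two questions remain open. The first is whether C.3 holds for the pure $\ell_1$ penalty outside cases (b) and (c) of Theorem 3.1 when the weights are inconsistent. The second is the extension to dependent observations, as in spatial data. The proofs resample only large blocks, which may help with that extension.

## Appendix

This appendix proves the technical lemmas used in Section 3. We use the inequality of Efron and Stein (1981) in the following form. If $\mathcal P$ partitions the sample and $F^I$ does not depend on block $I$, then $\operatorname{var}F\le\sum_{I\in\mathcal P}E(F-F^I)^2$.

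**Lemma A.1.** *Under C.1, inequality (3.3) holds with high probability in cases (a) and (b) of Theorem 3.1.*

*Proof.* If $\mu\ge|\Sigma|_{op}/c$, the claim is immediate. Otherwise we use the small-ball method of Koltchinskii and Mendelson (2015). Choose a constant $C_1\ge1$ so that $\mu'=C_1\mu$ satisfies
$$d:=\operatorname{tr}\{\Sigma(\Sigma+\mu'\mathrm I_m)^{-1}\}\le c_0n .$$
This is possible in (a) because $d\le\operatorname{tr}(\Sigma)/\mu'$, and in (b) because $d\le m$.

Let $\mathcal F=\{w:w^T\Sigma w=1,\ \mu'|w|^2\le1\}$ and
$$f_w=\sum_{j=1}^p\min\{|u(\tilde\theta,w)_j|,1\}.$$
On $\mathcal F$ we have $\|w\|^2\le2$. So C.1 and the Paley–Zygmund inequality give $Ef_w\ge c_1$, where $c_1>0$ depends only on the constant in C.1.

The set $\mathcal F$ lies in the ellipsoid $\{w^T(\Sigma+\mu'\mathrm I_m)w\le2\}$. Symmetrization and contraction give
$$E\sup_{\mathcal F}(Ef_w-\bar f_w)\le2p\sqrt{2d/N},$$
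where $\bar f_w$ is the average over the training set. This is at most $c_1/4$ for small $c_0$. By the bounded differences inequality, $\inf_{\mathcal F}\bar f_w\ge c_1/2$ with high probability. On that event, $w^T\hat Sw\ge c_1^2/(4p)$ on $\mathcal F$.

By homogeneity, every $w$ then satisfies $w^T\Sigma w\le C_1\mu|w|^2$ or $w^T\Sigma w\le Cw^T\hat Sw$. This gives (3.3). ∎

For the next lemma take $\sigma=1$. For $I\subset A$, put
$$G_I(w)=\frac1N\sum_{i\in I}\Big[\tfrac12\{|U_i(\tilde\theta)w|^2-w^T\Sigma w\}-\{b(X^{(i)})-h\}^Tw\Big].$$
Then $\hat Q_A=Q+G_A$, and $Q+G_I$ is convex for every $I\subset A$. By C.1 and C.2,
$$\epsilon_n^2:=\max_I\sup_{w\in W}EG_I(w)^2\to0 .$$

**Lemma A.2.** *Assume C.1 and C.2, and let $W\subset\{\|w\|\le c\}$ be compact and convex. Let $B\subset A$. Let $\phi$ be a nonrandom continuous function on $W$ such that $\phi+G_{B'}$ is strictly convex for all $B'\subset B$. Put $F=\min_W(\phi+G_B)$. For each block $I$ of an $L$-partition, let $w^I$ minimize $\phi+G_{B\setminus I}$ over $W$, and put $e_I=(\phi+G_B)(w^I)-F$. If $L\epsilon_n\le1$, then*
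$$\operatorname{var}F+\sum_IEe_I^2\le C(L^{-1/4}+L\epsilon_n),$$
*where $C$ does not depend on $\phi$, $B$, $L$ or the partition.*

*Proof.* Replace each block by its intersection with $B$. Since squares are nonnegative, for all $w\in W$,
$$-G_I(w)\le Z_I:=\frac{c^2|I|}{2N}+c\,\Big\|\frac1N\sum_{i\in I}\{b(X^{(i)})-h\}\Big\|_* .$$
Expanding the fourth power and using C.2 gives $EZ_I^4\le C(|I|/n)^2$. Hence $EZ_B^2\le C$ and
$$E\max_IZ_I^2\le\Big(\sum_IEZ_I^4\Big)^{1/2}\le CL^{-1/2}.$$
Put $\Upsilon=\sum_I|G_I(w^I)|$. As $w^I$ is independent of block $I$, $(E\Upsilon^2)^{1/2}\le2L\epsilon_n$.

Let $w^0$ attain $F$. Optimality of $w^I$ gives
$$0\le e_I\le G_I(w^I)-G_I(w^0).$$
Thus $\max_Ie_I\le\Upsilon+\max_IZ_I$. The same point $w^0$ appears for every block, so also $\sum_Ie_I\le\Upsilon+Z_B$. Multiplying these bounds and applying the Cauchy–Schwarz inequality gives
$$\sum_IEe_I^2\le(2L\epsilon_n+CL^{-1/4})(2L\epsilon_n+C).$$

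Finally, $F^I=\min_W(\phi+G_{B\setminus I})$ satisfies $F-F^I=G_I(w^I)-e_I$. The Efron–Stein inequality gives $\operatorname{var}F\le2E\Upsilon^2+2\sum_IEe_I^2$. ∎

Regularity is clearly preserved by sums, and by nonrandom linear maps of bounded operator norm. The last lemma gives two further properties.

**Lemma A.3.** *Assume C.1, and let $y$ and $y'$ be regular and of the same dimension.*

*(i) $\operatorname{var}(y^Ty')\to0$.*

*(ii) For any sequence of index sets $B$, the matrix $M_B(y)=E_B(y\xi_B^T)$ is regular when viewed as a vector, and $E|M_B(y)|_{op}^2\to0$.*

*Proof.* For (i), write
$$y^Ty'-(E_Iy)^TE_Iy'=(D_Iy)^TE_Iy'+(E_Iy)^TD_Iy'+(D_Iy)^TD_Iy' .$$
The Efron–Stein inequality over an $L$-partition gives
$$\operatorname{var}(y^Ty')\le C\sum_IE\big\{|\operatorname{var}_Iy|_{op}+|\operatorname{var}_Iy'|_{op}+|D_Iy|^4+|D_Iy'|^4\big\}.$$
Let $n\to\infty$ and then $L\to\infty$.

For (ii), (3.6) gives $|E_B(f\xi_B)|^2\le C\operatorname{var}_Bf$ for scalar $f$. Applying this to the coordinates of $y$, and to its linear combinations, yields
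$$|M_B(y)|^2\le CE_B|y|^2,\qquad|M_B(y)|_{op}^2\le C|\operatorname{var}_By|_{op}.\tag{A.1}$$
This proves boundedness and the last claim.

For an index set $I$, put $I'=I\setminus B$. Then $D_IM_B(y)=M_B(D_{I'}y)$ and $D_{I'}y=D_{I'}D_Iy$. By (A.1), $E|D_IM_B(y)|^4\le CE|D_Iy|^4$, which gives (R1).

For (R2), condition on the observations outside $I\cup B$, and fix a matrix $H$ with $|H|=1$. We have $\operatorname{tr}\{H^TM_B(y)\}=E_B(y^TH\xi_B)$. By Minkowski's inequality and (3.6), its standard deviation over $I'$ is at most
$$E_B\big\{|H\xi_B|\,|\operatorname{var}_{I'}y|_{op}^{1/2}\big\}\le C\big(E_B|\operatorname{var}_{I'}y|_{op}\big)^{1/2}.$$
Squaring, taking the supremum over $H$ and then taking expectations gives (R2). ∎

## References

Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econom. Statist.* 14, 353–366.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

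Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 192–236.

Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 1207–1223.

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

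Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Huang, Z. and Ferrari, D. (2017). Fast construction of efficient composite likelihood equations. arXiv:1709.03234.

Huang, Z. and Ferrari, D. (2021). Fast construction of optimal composite likelihoods. arXiv:2106.05219.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015, 12991–13008.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemp. Math.* 80, 221–239.

Luo, Y. (2015). *High-dimensional econometrics and model selection.* PhD thesis, Massachusetts Institute of Technology.

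Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49, 2313–2335.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* 77, 687–719.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica* 21, 5–42.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.
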